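# Exact Conditions for State Synchronization of Non-expansive Nonlinear Agents under Switching Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical nonlinear agents coupled diffusively through a time-varying directed graph with bounded measurable weights. The uncoupled dynamics does not increase a positive definite, radially unbounded function $\varphi$. For convex $C^1$ functions $\varphi$, Yang, Meng, Shi, Hong and Johansson proved that uniform joint strong connectivity makes the values of $\varphi$ agree. We determine when the states agree.

Let the state dimension be at least two, and let $\varphi$ be $C^2$ with no critical point except the origin. Then the network synchronizes globally for every such dynamics that is locally Lipschitz, uniformly in time, if and only if $\varphi$ is strictly quasiconvex and the graph is uniformly jointly strongly connected. Sufficiency holds in every dimension, for merely continuous $\varphi$, and for arbitrarily weak coupling. In each dimension at least four, we construct one smooth, autonomous, norm-preserving vector field whose coupled copies synchronize globally exactly when the graph is uniformly jointly strongly connected.

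## 1 Introduction

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, index agents whose states $x_i\in\mathbb R^n$ obey

$$
\dot x_i=f(t,x_i)+\sum_{j}a_{ij}(t)(x_j-x_i). \tag{1}
$$

Here $f$ is the inherent dynamics and $a_{ij}(t)\ge0$ is the weight of the edge $(j,i)$ at time $t$. The graph may be disconnected at every instant. Following [1], we call $f$ non-expansive if a Lyapunov function $\varphi$ does not increase along the solutions of $\dot y=f(t,y)$. Distances between solutions may still grow exponentially, and the motion on a level set of $\varphi$ may be chaotic.

Yang, Meng, Shi, Hong and Johansson [1, Theorem 1] showed that the values $\varphi(x_i(t))$ have a common limit when $\varphi$ is convex and $C^1$ and the graph is uniformly jointly strongly connected with a dwell time. They deduced agreement of the states only for a fixed graph, a bounded $f$, and a strongly convex $\varphi$ with quadratic bounds [1, Theorem 3]. The results of Proskurnikov and Cao on Laplacian differential inequalities [2, Theorem 9] remove the dwell time from the first statement. Applied to (1), they again give agreement of the values of $\varphi$.

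State synchronization under joint connectivity is known when the dynamics has further structure, as for neutrally stable linear agents [3] and gradient flows of convex costs [4]. The criteria for general Lipschitz agents in [1, 5, 6] require the coupling to dominate the Lipschitz constant. Thunberg and Hu [7] obtain state agreement from a Lyapunov function of maximum type. They require a maximizing agent to be at rest unless its level strictly decreases, which excludes persistent motion along a level set.

Less is known about necessity. A uniform rooted connectivity condition is necessary for consensus that is uniform in the initial time [8], and it characterizes the ability to synchronize some chaotic map locally [9]. For plain asymptotic synchronization, the necessary condition in [5] is infinite joint connectivity, which is much weaker.

This paper strengthens [1, Theorem 1] to a necessary and sufficient condition for state synchronization. For $n\ge2$, for $C^2$ functions $\varphi$ without nonzero critical points, and for the class of uniformly locally Lipschitz dynamics, the condition is that the sublevel sets of $\varphi$ be strictly convex and the graph be uniformly jointly strongly connected. The coupling strength plays no role. Necessity of the graph condition is the harder part. We must separate the agents infinitely often on an arbitrary graph that violates it, while keeping the total decrease of $\varphi$ small.

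Several ingredients come from earlier work. Extracting agreement from the slack in a Laplacian inequality is an idea used in [2, Theorem 18]. Invariant convex sets, the distance to their boundary, and convex Lyapunov functions are established tools for parabolic systems [10, 11, 12]. Our symbolic construction adapts the anti-integrable method of [13].

The results are stated in Section 2 and proved in Section 3. Section 4 records what remains open.

## 2 Problem Definition and Main Results

### 2.1 Problem Set-up

The weights are measurable, $a_{ii}=0$, and $\sum_ja_{ij}(t)\le A$ for some $A>0$. The field $f$ is measurable in $t$, continuous in the state, and bounded on compact subsets of $[0,\infty)\times\mathbb R^n$. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. We write $\operatorname{diam}x=\max_{i,j}\|x_i-x_j\|$.

For $B\subseteq\mathcal V$ and an interval $I$, the total weight of the edges leaving $B$ is

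$$
w(B,I)=\int_I\sum_{i\notin B,\ j\in B}a_{ij}(t)\,dt .
$$

**Definition 1.** The graph is *uniformly jointly strongly connected* (UJSC) if there are $T,\delta>0$ such that $w(B,[t,t+T])\ge\delta$ for all $t\ge0$ and all nonempty $B\subsetneq\mathcal V$.

If the graph has a dwell time and its nonzero weights are bounded away from zero, this is equivalent to the definition in [1].

**Definition 2.** System (1) achieves *$\varphi$-synchronization* if, along every solution with any initial time $t_0\ge0$, the values $\varphi(x_i(t))$ tend to a common limit $d_\star$. It achieves *state synchronization* if $\operatorname{diam}x(t)\to0$ along every such solution.

Throughout, $\varphi:\mathbb R^n\to\mathbb R$ is continuous, positive definite and radially unbounded.

**Definition 3.** The function $\varphi$ is

- *quasiconvex* if its sublevel sets are convex;
- *semistrictly quasiconvex* if it is quasiconvex and constant on no open ball;
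- *strictly quasiconvex* if it is quasiconvex and constant on no nondegenerate segment;
- *regular* if it is $C^2$ and $\nabla\varphi(\eta)\ne0$ for $\eta\ne0$.

The field $f$ is *$\varphi$-admissible* if it is Lipschitz on each ball, with a constant independent of $t$, and $\varphi$ is non-increasing along every solution of $\dot y=f(t,y)$.

Every convex $\varphi$ is semistrictly quasiconvex.

### 2.2 The Synchronization Criterion

**Theorem 1.** *Let $n\ge2$, let $\varphi$ be regular, and fix the weights. System (1) achieves state synchronization for every $\varphi$-admissible $f$ if and only if $\varphi$ is strictly quasiconvex and the graph is UJSC.*

This follows from the next three theorems, each of which says more than Theorem 1 needs.

### 2.3 Sufficient Conditions

**Assumption 1.** One of the following holds.

- (a) $\varphi$ is convex and $C^1$, and $\langle\nabla\varphi(\eta),f(t,\eta)\rangle\le0$ for all $t,\eta$.
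- (b) $\varphi$ is semistrictly quasiconvex and $f$ is $\varphi$-admissible.

**Assumption 2.** For each ball there is $\ell\ge0$ such that $\langle\eta-\zeta,f(t,\eta)-f(t,\zeta)\rangle\le\ell\|\eta-\zeta\|^2$ for all $t$ and all $\eta,\zeta$ in the ball.

Case (a) is the hypothesis of [1]. In case (b), Assumption 2 is automatic.

**Theorem 2.** *Let $n\ge1$, let Assumption 1 hold, and let the graph be UJSC.*

*(i) System (1) achieves $\varphi$-synchronization.*

*(ii) If $\varphi$ is strictly quasiconvex and Assumption 2 holds, it achieves state synchronization.*

*(iii) Suppose that Assumptions 1(a) and 2 hold and that $\varphi-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. Then*

$$
\int_{t_0+T}^\infty(\operatorname{diam}x(t))^2dt\le\frac{Ce^{2\ell T}}{\mu}\Big(\max_i\varphi(x_i(t_0))-d_\star\Big),
$$

*where $C=C(N,A,T,\delta)$ and $\ell$ corresponds to a ball containing all the states $x_i(t)$.*

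Part (i) in case (a) is the known result of [1, 2]. Part (ii) covers, at every coupling strength, Euler's rigid-body equations and every Hamiltonian system whose energy is $C^2$, positive definite and strictly convex.

**Remark 1.** Assumption 2 cannot be dropped from (ii), and the exponent $2$ in (iii) cannot be lowered. On $\mathbb R^2=\mathbb C$ take $\varphi=|z|^2$, $f(t,z)=\mathrm i\,k(t)z\operatorname{Im}z$, $N=2$ and $a_{12}=a_{21}=1$. The pair $re^{\pm\mathrm i\theta}$ solves (1) when

$$
\dot r=-2r\sin^2\theta,\qquad \dot\theta=kr\sin\theta-\sin2\theta .
$$

A suitable $k$ realizes any smooth square-integrable $\theta:[0,\infty)\to(0,1]$, and then $r$ has a positive limit. If $\theta\not\to0$, the states do not synchronize. If $\theta=(1+t)^{-1/p}$ with $0<p<2$, then $k$ is bounded, but $\int(\operatorname{diam}x)^p\,dt=\infty$.

### 2.4 Necessary Conditions

**Theorem 3.** *Let $\varphi$ be regular and quasiconvex.*

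*(i) If $n\ge2$ and the graph is not UJSC, then state synchronization fails for some $\varphi$-admissible $f$ with $\langle\nabla\varphi,f\rangle\equiv0$.*

*(ii) If $n\ge4$, there is an autonomous $C^1$ field $F$, depending only on $\varphi$, with $\langle\nabla\varphi,F\rangle\equiv0$ and the following property. For every $N\ge2$ and every graph that is not UJSC, state synchronization fails for $f=F$. If $\varphi$ is $C^\infty$, so is $F$.*

*(iii) For the field $F$ of (ii) and any graph, there is a bounded set of initial states at time $0$ on which $\operatorname{diam}x(t)$ does not tend to zero uniformly.*

Take $\varphi=\|\eta\|^2$. By Theorems 2 and 3, coupled copies of the single smooth field $F$ synchronize if and only if the graph is UJSC. Part (iii) shows that the integral bound in Theorem 2 cannot be replaced by a pointwise decay rate valid on bounded sets.

**Theorem 4.** *(i) Let $\varphi$ be regular, or convex and $C^1$, and suppose that it is not strictly quasiconvex. For any weights there is a $\varphi$-admissible $f$ for which (1) has an equilibrium with $N$ distinct agent states.*

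*(ii) Let $\varphi$ be $C^1$ and not semistrictly quasiconvex. For $N=2$ and $a_{12}=a_{21}=1$, there is a smooth autonomous $\varphi$-admissible $f$ for which $\varphi$-synchronization fails.*

Thus, for $C^1$ functions and admissible fields, semistrict quasiconvexity is the exact replacement for convexity in [1, Theorem 1].

**Remark 2.** Theorem 1 is false for $n=1$. Take $\varphi=\eta^2$, an admissible $f$, $N=2$, and $a_{12}=a_{21}=a(t)$ with $\int_0^\infty a=\infty$. If the agents keep opposite signs, their distance decays at rate at least $2a(t)$. Otherwise they eventually remain on one side of the origin. Adding their equations then shows that $f(t,x_i(t))$ is integrable, and again $x_1-x_2\to0$. No uniform connectivity is needed.

## 3 Proofs of the Main Results

Let $\Phi(t,s)$ be the transition matrix of $\dot y_i=\sum_ja_{ij}(y_j-y_i)$. It is row-stochastic for $t\ge s$. Write $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal V$, and $\mathbf 1=\mathbf 1_{\mathcal V}$. We use the following standard estimate in both directions of the criterion.

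**Lemma 1.** *Let $S\ne\emptyset$ and $T_0=(N-1)T$. Suppose that $w(P,I)\ge\delta$ whenever $S\subseteq P\subsetneq\mathcal V$ and $I\subseteq[s,s+T_0]$ is an interval of length $T$. Then*

$$
\Phi(s+T_0,s)\mathbf 1_S\ge c\mathbf 1,\qquad c=\big(e^{-AT}\min\{1,\delta/N^2\}\big)^{N-1}.
$$

*Proof.* The vector $y=e^{A(t-s)}\Phi(t,s)\mathbf 1_S$ satisfies $\dot y_i\ge\sum_ja_{ij}y_j\ge0$. Suppose that $y\ge\beta$ on such a set $P$ at the start of a window of length $T$. Some edge leaving $P$ has integrated weight at least $\delta/N^2$ in that window. Hence $y_i\ge\beta\delta/N^2$ at its end for some $i\notin P$. Start from $P=S$ and repeat at most $N-1$ times. ∎

### 3.1 Proof of Theorem 2

We first replace $\varphi$ by a convex function adapted to one level.

**Lemma 2.** *Let Assumption 1 hold and let $d>0$. There is a convex function $\rho$ with the same sign as $\varphi-d$ and the following property. For each ball there is $L\ge0$ such that, while all agents lie in the ball, the values $\rho_i=\rho(x_i)$ satisfy*

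$$
\dot\rho_i\le L|\rho_i|+\sum_ja_{ij}(\rho_j-\rho_i)-\sum_ja_{ij}\Gamma(x_i,x_j), \tag{2}
$$

*where $\Gamma(\eta,\zeta)=\rho(\eta)+\rho(\zeta)-2\rho\big(\frac{\eta+\zeta}2\big)\ge0$. In case (a), one can take $\rho=\varphi-d$ and $L=0$, also for $d=0$.*

*Proof.* For convex $\rho$, the directional derivative $\rho'(\eta;\cdot)$ is sublinear, and $\dot\rho_i=\rho'(x_i;\dot x_i)$ almost everywhere. Moreover,

$$
\rho'(\eta;\zeta-\eta)\le2\Big[\rho\Big(\frac{\eta+\zeta}2\Big)-\rho(\eta)\Big]=\rho(\zeta)-\rho(\eta)-\Gamma(\eta,\zeta).
$$

It therefore suffices to show that $\rho'(\eta;f(t,\eta))\le L|\rho(\eta)|$ for almost every $t$ and all $\eta$ in the ball. In case (a) this is immediate.

In case (b), let $\mathcal K=\{\varphi\le d\}$ and $\mathcal O=\{\varphi<d\}$. Both sets are convex, and $\mathcal O$ is open and nonempty. The open set $\operatorname{int}\mathcal K\setminus\overline{\mathcal O}$ is empty, because $\varphi$ is constant on it. Thus $\operatorname{int}\mathcal K=\mathcal O$. Let $\rho$ be the signed distance to $\partial\mathcal K$:

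$$
\rho(\eta)=\max_{\|\nu\|=1}\Big(\langle\nu,\eta\rangle-\max_{\zeta\in\mathcal K}\langle\nu,\zeta\rangle\Big).
$$

It is convex and has the required sign. Its derivative $\rho'(\eta;z)$ is the largest value of $\langle\nu,z\rangle$ over the maximizing vectors $\nu$.

For such a $\nu$, put $p=\eta-\rho(\eta)\nu$. If $\rho(\eta)>0$, then $p$ is the projection of $\eta$ onto $\mathcal K$. Otherwise $\rho(p)\le\rho(\eta)+|\rho(\eta)|=0$. In both cases $p\in\mathcal K$, and $p$ maximizes $\langle\nu,\cdot\rangle$ on $\mathcal K$.

Almost every $t$ is a Lebesgue point of $f(\cdot,p)$ for all $p$ in a countable dense set, and hence for all $p$ by the Lipschitz condition. At such a time, the uncoupled solution starting at $p$ has right derivative $f(t,p)$. That solution stays in $\mathcal K$, so $\langle\nu,f(t,p)\rangle\le0$. Consequently $\langle\nu,f(t,\eta)\rangle\le L\|\eta-p\|=L|\rho(\eta)|$. ∎

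**Step 1. Boundedness.** By (2), $\bar\rho=\max_i\rho_i$ satisfies $\dot{\bar\rho}\le L|\bar\rho|$ on compact intervals of existence. It therefore stays nonpositive once it is nonpositive. Since $d>0$ is arbitrary, $M(t)=\max_i\varphi(x_i(t))$ is non-increasing. All agents remain in a ball of some radius $R$, the solution exists for all $t\ge t_0$, and $M(t)$ decreases to a limit $d_\star$.

If $d_\star=0$, all states tend to zero, which proves (i) and (ii). Otherwise apply Lemma 2 with $d=d_\star$. Then $\bar\rho\ge0$. Every accumulation point of each $x_i$ lies in $\{\varphi\le d_\star\}$, so $\bar\rho(t)\to0$.

**Step 2. An estimate on each window.** Fix $s\geq t_0$ and put $z_i(t)=e^{L(t-s)}\bar\rho(s)-\rho_i(t)$, which is nonnegative for $t\ge s$. Since $|\rho_i|\le e^{L(t-s)}\bar\rho(s)+z_i$, inequality (2) gives

$$
\dot z_i\ge-Lz_i+\sum_ja_{ij}(z_j-z_i)+\sum_ja_{ij}\Gamma(x_i,x_j).
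$$

By Lemma 1, all entries of $\Phi(s+NT,\sigma)$ are at least $c$ for $\sigma\in[s,s+T]$. Apply variation of constants and evaluate at an agent attaining $\bar\rho(s+NT)$. This yields

$$
\sum_i\big(\bar\rho(s)-\rho_i(s)\big)+\int_s^{s+T}\sum_{i,j}a_{ij}\Gamma(x_i,x_j)\,dt
\le\frac{e^{LNT}}c\Big(e^{LNT}\bar\rho(s)-\bar\rho(s+NT)\Big). \tag{3}
$$

The right side tends to zero. Hence $\rho_i\to0$ for every $i$, and by compactness $\varphi(x_i)\to d_\star$. This proves (i).

**Step 3. The coupling terms vanish on average.** Let $\varphi$ be strictly quasiconvex. If $\rho(\eta)=\rho(\zeta)=\Gamma(\eta,\zeta)=0$, then the convex function $\rho$ vanishes on $[\eta,\zeta]$. Thus $\varphi$ is constant there, and $\eta=\zeta$.

By compactness, for each $\epsilon>0$ there is $\beta>0$ such that, for all large $t$, the inequality $\|x_i-x_j\|\ge\epsilon$ implies $\Gamma(x_i,x_j)\ge\beta$. For large $s$ we obtain

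$$
U(s):=\int_s^{s+T}\sum_{i,j}a_{ij}\|x_i-x_j\|\,dt\le NAT\epsilon+\frac{2R}\beta\int_s^{s+T}\sum_{i,j}a_{ij}\Gamma(x_i,x_j)\,dt .
$$

By (3), $U(s)\to0$.

**Step 4. Agreement of the states.** Put $d_{ij}=\|x_i-x_j\|$. Assumption 2 gives

$$
\dot d_{ij}\le\ell d_{ij}+\sum_ka_{ik}d_{ik}+\sum_ka_{jk}d_{jk}.
$$

Therefore $d_{ij}(s+T)\le e^{\ell T}\big(\min_{[s,s+T]}d_{ij}+U(s)\big)$. If $\int_s^{s+T}a_{ij}\ge\delta/N^2$, the minimum is at most $N^2U(s)/\delta$. Such edges cross every cut, so they connect all agents. Hence

$$
\operatorname{diam}x(s+T)\le(N-1)(1+N^2/\delta)\,e^{\ell T}U(s). \tag{4}
$$

This proves (ii).

**Step 5. The integral bound.** Under the hypotheses of (iii), inequality (3) holds with $L=0$ and $\rho=\varphi-d_\star$, even if $d_\star=0$. Also $\Gamma(\eta,\zeta)\ge\frac\mu4\|\eta-\zeta\|^2$. The Cauchy–Schwarz inequality gives

$$
U(s)^2\le\frac{4NAT}{\mu c}\big(M(s)-M(s+NT)\big).
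$$

The integral of $M(s)-M(s+NT)$ over $[t_0,\infty)$ is at most $NT(M(t_0)-d_\star)$. Together with (4), this proves (iii). ∎

### 3.2 Proof of Theorem 3

We first separate the motion along the level sets of $\varphi$ from the drift across them. We then find times at which a group of agents can move away from the others while causing little drift.

#### Reduced equations

For $\eta\ne0$, the nonzero vector $\nabla\varphi(\eta)$ is an outer normal to a convex set with the origin in its interior. Thus $\langle\nabla\varphi(\eta),\eta\rangle>0$.

Take $m=1$ for part (i) and $m=2$ for parts (ii) and (iii). Put $e(\theta)=1$ if $m=1$, and $e(\theta)=(\cos2\pi\theta,\sin2\pi\theta)$ if $m=2$. For $v>0$ and $u\in\mathbb R^{n-m}$, there is a unique $h>0$ such that

$$
X(v,\theta,u)=h(v,\theta,u)\,(e(\theta),u)
$$

satisfies $\varphi(X)=v$. By the implicit function theorem, $h$ is as smooth as $\varphi$, and

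$$
\partial_vh=\langle\nabla\varphi(X),(e(\theta),u)\rangle^{-1}>0 .
$$

For $m=1$, the pair $(v,u)$ gives coordinates on a half-space. For $m=2$, the triple $(v,\theta \bmod 1,u)$ gives coordinates on $(\mathbb R^2\setminus\{0\})\times\mathbb R^{n-2}$.

Fix $v_0\ge1$ and $R>0$, and let $\Omega$ be the compact set $\{|v-v_0|\le\frac14,\ \|u\|\le R\}$. On $\Omega$ our fields will have the form

$$
\begin{aligned}
&\dot v=0,\quad\dot u=\omega g(\omega t,u)&&(m=1),\\
&\dot v=0,\quad\dot\theta=\omega,\quad\dot u=\omega g(\theta,u)&&(m=2),
\end{aligned} \tag{5}
$$

with a constant $\omega\ge A$. The function $g$ will involve only the first $m$ coordinates of $u$. We keep the other coordinates equal to zero and suppress them.

Set $\tau=\omega t$ and $b_{ij}(\tau)=a_{ij}(\tau/\omega)/\omega$. The row sums of $b$ are at most $\varepsilon=A/\omega\le1$, and $b$ is UJSC exactly when $a$ is. For the rest of this subsection, $w$ refers to $b$ and a prime denotes $d/d\tau$.

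We seek solutions $x_i=X(v_i,\tau,u_i)$. The first block of $x_j-x_i$ is a multiple of $e(\tau)$, so the coupling does not affect $\theta$. Inside $\Omega$, system (1) becomes

$$
u_i'=g(\tau,u_i)+\sum_jb_{ij}\kappa_{ij}(u_j-u_i), \tag{6}
$$

$$
v_i'=\sum_jb_{ij}\big[\lambda_{ij}(v_j-v_i)+\xi_{ij}\big], \tag{7}
$$

where

$$
\kappa_{ij}=\frac{h(v_j,\tau,u_j)}{h(v_i,\tau,u_i)},\qquad
\lambda_{ij}=\int_0^1\frac{\partial_vh(v_i+s(v_j-v_i),\tau,u_i)}{\partial_vh(v_i,\tau,u_i)}\,ds,
$$

$$
\xi_{ij}=\big\langle\nabla\varphi(x_i),\,X(v_j,\tau,u_j)-X(v_j,\tau,u_i)\big\rangle .
$$

Equation (6) follows by differentiating $u$, which is the second block of $x$ divided by the norm of the first. Equation (7) follows by inserting the point $X(v_j,\tau,u_i)$ into $\langle\nabla\varphi(x_i),x_j-x_i\rangle$.

The coefficients are Lipschitz. For some $K\ge1$ depending only on $\varphi,v_0,R$, they satisfy

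$$
K^{-1}\le\kappa_{ij},\lambda_{ij}\le K,\qquad|\xi_{ij}|\le K\|u_i-u_j\| . \tag{8}
$$

Extend them to all arguments by first projecting each $v_i$ onto $[v_0-\frac14,v_0+\frac14]$ and each $u_i$ onto the ball of radius $R$. These properties persist. We always take $v_i(0)=v_0$.

A solution of the extended system that stays in $\Omega$ gives a solution of (1). Since $u$ is a uniformly continuous function of $x$ on $\Omega$, an inequality $\|u_i-u_j\|\ge\frac12$ gives a fixed positive lower bound for $\|x_i-x_j\|$.

#### Times of weak influence

Put $\varepsilon_k=\varepsilon2^{-k}$ for $k\ge1$.

**Lemma 3.** *Suppose that $b$ is not UJSC. There are a nonempty set $B\subsetneq\mathcal V$, integers $l_k$, and times $0=\tau_0<\tau_1<\cdots$ such that*

$$
I_k:=[l_k-2k,l_k+2k]\subseteq(\tau_{k-1},\tau_k],\qquad w(B,I_k)\le\varepsilon_k,
$$

*and one of the following holds.*

- *(I) $w(\mathcal V\setminus B,I_k)\le\varepsilon_k$ for all $k$.*
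- *(II) For all weights $\tilde b$ with $b/K\le\tilde b\le Kb$, the associated transition matrix satisfies $\|\tilde\Phi(\tau_k,\sigma)\mathbf 1_B\|_\infty\le\varepsilon_k$ for all $k$ and all $\sigma\in I_k$.*

*Proof.* Call a nonempty proper set $B$ *quiet* if there are intervals $G_r$ with $|G_r|\to\infty$ and $w_r:=w(B,G_r)\to0$. A quiet set exists because $b$ is not UJSC and there are finitely many subsets. Choose one that is minimal under inclusion. Replacing each $G_r$ by its right half, we may assume that the left endpoints tend to infinity.

Suppose that, along a subsequence, the $G_r$ contain subintervals whose lengths tend to infinity and on which $w(\mathcal V\setminus B,\cdot)$ tends to zero. Choosing the $I_k$ successively inside these subintervals gives (I).

Otherwise there are $T,\delta>0$ such that, for all large $r$, we have $w(\mathcal V\setminus B,I)\ge\delta$ on every interval $I\subseteq G_r$ of length $T$. No nonempty $B'\subsetneq B$ is quiet. After increasing $T$ and decreasing $\delta$, we therefore also have $w(B',I)\ge2\delta$ for all such $B'$. At most $w_r$ of this weight leaves $B$. Hence, for large $r$,

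$$
w(P,I)\ge\delta\qquad\text{whenever }\mathcal V\setminus B\subseteq P\subsetneq\mathcal V .
$$

Lemma 1 gives $c>0$, independent of $r$ and $\tilde b$, such that $\tilde\Phi(\tau+T_0,\tau)\mathbf 1_B\le(1-c)\mathbf 1$ whenever $[\tau,\tau+T_0]\subseteq G_r$.

For $\sigma\in G_r$ and $\tau\ge\sigma$, let $y(\tau)=\tilde\Phi(\tau,\sigma)\mathbf 1_B\in[0,1]^N$. The derivative of $\max_{i\notin B}y_i$ is at most $\sum_{i\notin B,j\in B}\tilde b_{ij}$. This maximum is thus at most $Kw_r$ on $G_r$. Within $G_r$ it follows that

$$
\|y(\tau+T_0)\|_\infty\le Kw_r+(1-c)\|y(\tau)\|_\infty ,
$$

and so $\|y(\sigma+jT_0)\|_\infty\le(1-c)^j+Kw_r/c$. Also, $\|y\|_\infty$ is non-increasing.

Given $\tau_{k-1}$, place $I_k$ within the first $4k+1$ time units of $G_r$, and let $\tau_k$ be the right endpoint of $G_r$. For $r$ large enough, all requirements of (II) hold. ∎

Call $\mathcal V\setminus B$ *shielded*, and in case (I) call $B$ shielded as well. A shielded group receives total weight at most $\varepsilon_k$ from outside during $I_k$. Define

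$$
\gamma=\tfrac34,\qquad J_k=[l_k-k,l_k+k],\qquad Z=\{0,l_1,l_2,\dots\},
$$

$$
\psi(\tau)=\gamma^{\operatorname{dist}(\tau,Z)},\qquad\Delta_S=\max_{i,j\in S}\|u_i-u_j\| .
$$

On $J_k$ we have $\psi(\tau)=\gamma^{|\tau-l_k|}$.

**Lemma 4.** *Suppose that $v$ solves (7) and that*

$$
\Delta_{\mathcal V}\le C_1\psi\ \text{ on }[0,\infty),\qquad
\Delta_S\le C_1\gamma^k\ \text{ on each }J_k\text{ for each shielded }S. \tag{9}
$$

*Then $|v_i(\tau)-v_0|\le80KC_1\varepsilon$ for all $i$ and $\tau$.*

*Proof.* Take $\tilde b_{ij}=b_{ij}\lambda_{ij}$ and $z_i=\sum_jb_{ij}\xi_{ij}$ along the solution. Then

$$
v(\tau)-v_0\mathbf 1=\int_0^\tau\tilde\Phi(\tau,\sigma)z(\sigma)\,d\sigma,\qquad\|z\|_\infty\le KC_1\varepsilon\psi .
$$

We split this integral and use $\int_0^\infty\gamma^sds<4$.

Times outside $\bigcup_kJ_k$ contribute at most $4\big(1+2\sum_k\gamma^k\big)KC_1\varepsilon=28KC_1\varepsilon$.

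On $\bigcup_kJ_k$, the components of $z$ in one shielded group contribute at most

$$
KC_1\sum_k(2k\varepsilon\gamma^k+\varepsilon_k)=25KC_1\varepsilon .
$$

This settles case (I).

In case (II), the components in $B$ contribute at most $8KC_1\varepsilon$ from each $J_k$. If $\tau_k\le\tau$, Lemma 3 improves this bound by the factor $\varepsilon_k$. At most one other interval $J_k$ meets $[0,\tau]$. These components therefore contribute at most $16KC_1\varepsilon$ in total. ∎

#### Proof of part (i)

Take $m=1$, $v_0=1$, $R=3$ and $\varepsilon=1/(1280KN)$. We construct the trajectories first and then interpolate $g$.

**Step 1. The trajectories.** Let $\underline\psi=\gamma^k$ on $J_k$ and $\underline\psi=\psi$ elsewhere. This function is continuous, and

$$
\underline\psi\le\psi,\qquad|\psi'|\le\psi,\qquad|\underline\psi'|\le\underline\psi .
$$

Define targets

$$
\bar u_i=\begin{cases}
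-(i/N)\underline\psi,&i\notin B,\\
\psi+(i/N)\underline\psi,&i\in B,\ \text{case (I)},\\
\psi+(i/N)\psi,&i\in B,\ \text{case (II)}.
\end{cases}
$$

Write the sum in (6) as $P_i+Q_i$. Here $Q_i$ collects the terms for which $\tau\in\bigcup_kJ_k$, agent $i$ lies in a shielded group, and $j$ lies outside that group. Solve (7) together with

$$
u_i'=\bar u_i'-(u_i-\bar u_i)+Q_i,\qquad u_i(0)=\bar u_i(0).
$$

The solution is global, since the right sides grow at most linearly.

As long as $|u_i-\bar u_i|\le\underline\psi/(4N)$ for all $i$, we have $\Delta_{\mathcal V}\le4\psi$. The integral of $|Q_i|$ over the elapsed part of $J_k$ is then at most $4K\varepsilon_k$. Since $e^{-(\tau-\sigma)}\le\underline\psi(\tau)/\underline\psi(\sigma)$ for $\sigma\le\tau$,

$$
|u_i-\bar u_i|(\tau)\le\underline\psi(\tau)\sum_k4K\varepsilon_k\gamma^{-k}=8K\varepsilon\,\underline\psi(\tau)<\frac{\underline\psi(\tau)}{4N}.
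$$

By continuity this bound holds for all time. Thus $|u_i|\le3$, and (9) holds with $C_1=4$. Lemma 4 shows that the solution stays in $\Omega$.

**Step 2. The field.** Equation (6) requires $g(\tau,u_i)=g_i$, where $g_i=\bar u_i'-(u_i-\bar u_i)-P_i$. If $i\ne j$ lie in the same shielded group, then $|P_i|,|P_j|\le4K\varepsilon\underline\psi$ at all times. Hence, for a constant $C$,

$$
|g_i-g_j|\le C\underline\psi,\qquad|u_i-u_j|\ge\underline\psi/(2N).
$$

For all other pairs $i\ne j$, the same inequalities hold with $\psi$ in place of $\underline\psi$. Therefore

$$
g(\tau,u)=\min_i\big\{g_i(\tau)+2NC\,|u-u_i(\tau)|\big\}
$$

has the required values. It is measurable in $\tau$. It is also Lipschitz and locally bounded in $u$, uniformly in $\tau$.

Multiply the field (5) by a smooth cutoff that equals one on $\Omega$ and has compact support in the coordinate domain. The resulting $f$ is admissible and conserves $\varphi$. At each time $l_k$, we have $|u_i-u_j|\ge\frac12$ for $i\in B$ and $j\notin B$. State synchronization fails. ∎

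#### Proof of parts (ii) and (iii)

Now $m=2$, and $g$ must be chosen before the graph is known.

**Step 1. A periodic field with a horseshoe.** Choose a smooth compactly supported function $W$ with $W(q)=q-s$ for $|q-s|\le\frac14$, $s\in\{0,1\}$. Choose smooth $1$-periodic functions $\alpha,\beta\ge0$ of mean one, supported modulo $1$ in $(0,\frac12)$ and $(\frac12,1)$ respectively. For $u=(q,p)$, set

$$
g(\theta,u)=\alpha(\theta)\,(0,-16W(q))+\tfrac\pi2\beta(\theta)\,(-p,q).
$$

Over one period this field produces a shear followed by a quarter turn. Its period map is

$$
H(q,p)=(16W(q)-p,\ q).
$$

Let $\Lambda$ be a global Lipschitz constant of $g$ in $u$, and take $R=3e^\Lambda$. The constants $C_0,C_2$ below depend only on $\varphi$ and $v_0$. In particular, they do not depend on $N$, the weights or $\omega$.

Write $w_S(I)=w(\mathcal V\setminus S,I)$, so that $w_{\mathcal V}=0$. Consider a solution of (6)–(7) with $\max_i\|u_i(l)\|\le3$ at an integer time $l$. Since $g(\theta,0)=0$ and the coupling does not increase $\max_i\|u_i\|$, we have $\|u_i\|\le R$ on $[l,l+1]$. Coupling within a set $S$ does not increase $\Delta_S$. Gronwall's inequality therefore gives

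$$
\Delta_S(\tau)\le e^\Lambda\big(\Delta_S(l)+2RK\,w_S([l,l+1])\big),\qquad\tau\in[l,l+1]. \tag{10}
$$

Compare $u_i$ with the uncoupled solution starting at $u_i(l)$. By (10) and Gronwall's inequality, the error $E_i[l]=u_i(l+1)-H(u_i(l))$ satisfies

$$
\|E_i[l]\|\le C_0\big(\varepsilon\Delta_S(l)+w_S([l,l+1])\big),\qquad i\in S. \tag{11}
$$

Assume that $C_0\varepsilon\le\frac1{12}$. Taking $S=\mathcal V$ then gives $\|E_i[l]\|\le\frac12$.

**Step 2. Every symbol sequence is realized.** Let $s_i[l]\in\{0,1\}$ be given for $i\in\mathcal V$ and integers $l\ge0$. Let $\mathcal X$ be the set of sequences $u_i[l]=(q_i[l],p_i[l])$ with

$$
|q_i[l]-s_i[l]|\le\tfrac14,\qquad|p_i[l]|\le2 .
$$

It is convex and compact in the product topology, and its elements satisfy $\|u_i[l]\|\le3$.

Given an element of $\mathcal X$, put $v[0]=v_0\mathbf 1$. Recursively, solve (6)–(7) from $(u[l],v[l])$ at time $l$, and call the value at time $l+1$ $(\hat u[l+1],v[l+1])$. Put $E_i[l]=\hat u_i[l+1]-H(u_i[l])$, with components $E_i^q,E_i^p$. This error depends continuously on $u[0],\dots,u[l]$. Consider the equations

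$$
\begin{aligned}
q_i[l]&=s_i[l]+\tfrac1{16}\big(q_i[l+1]+p_i[l]-E_i^q[l]\big),\\
p_i[l+1]&=q_i[l]+E_i^p[l],\qquad p_i[0]=0 .
\end{aligned} \tag{12}
$$

Their right sides define a continuous map of $\mathcal X$ into itself, because $\frac1{16}(\frac54+2+\frac12)<\frac14$ and $\frac54+\frac12<2$. The Schauder–Tychonoff theorem gives a fixed point.

At a fixed point, $\hat u[l+1]=u[l+1]$ for all $l$. The pieces thus join to a solution of (6)–(7) on $[0,\infty)$ with $\|u_i\|\le R$.

**Step 3. Agents with equal symbols stay close.** Put

$$
D_S[l]=\max_{i,j\in S}\max\big\{|q_i[l]-q_j[l]|,\ \tfrac12|p_i[l]-p_j[l]|\big\}.
$$

Then $D_S[l]\le2$ and $\Delta_S(l)\le3D_S[l]$. By (11), $\|E_i[l]\|\le\frac14D_S[l]+C_0w_S([l,l+1])$ for $i\in S$.

Suppose that all agents of $S$ have the same symbol at $l\ge1$, and write $\bar w=w_S([l-1,l+1])$. For $i,j\in S$, equations (12) give

$$
|q_i[l]-q_j[l]|\le\tfrac1{16}\big(D_S[l+1]+\tfrac52D_S[l]+2C_0\bar w\big),
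$$

$$
\tfrac12|p_i[l]-p_j[l]|\le\tfrac34D_S[l-1]+C_0\bar w .
$$

Hence $D_S[l]\le\gamma\max\{D_S[l-1],D_S[l],D_S[l+1]\}+C_0\bar w$.

Induction on the integer $r$, $0\le r\le l$, now gives

$$
D_S[l]\le2\gamma^r+4C_0\,w_S([l-r,l+r])
$$

whenever the symbols of $S$ agree at each integer in $(l-r,l+r)$. Combining this with (10), we obtain

$$
\Delta_S(\tau)\le C_2\big(\gamma^r+w_S([\tau-r,\tau+r])\big) \tag{13}
$$

for real $0\le r\le\tau$, whenever the symbols of $S$ agree at each integer in $(\tau-r,\tau+r)$. Indeed, for $r\ge2$ use the integers $\lfloor\tau\rfloor$ and $\lfloor r\rfloor-1$, and for $r<2$ use $\Delta_S\le2R$.

**Step 4. Definition of $F$.** For each integer $v_0\ge1$, put

$$
\bar\varepsilon(v_0)=\min\Big\{1,\ \frac1{12C_0},\ \frac1{640KC_2}\Big\}.
$$

Choose a smooth function $\omega(v)$ that vanishes for $v\le\frac12$ and equals $v_0/\bar\varepsilon(v_0)$ on each interval $|v-v_0|\le\frac14$. Choose a smooth compactly supported $\chi(u)$ that equals one for $\|u\|\le R$. Define $F$ by

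$$
\dot v=0,\qquad\dot\theta=\omega(v)\chi(u),\qquad\dot u=\omega(v)\chi(u)\,g(\theta,u),
$$

and set it to zero outside the coordinate domain. The set $\{v\ge\frac12,\ u\in\operatorname{supp}\chi\}$ is closed in $\mathbb R^n$ and lies in that domain. Hence $F$ has the stated smoothness. It conserves $\varphi$ and does not depend on the network.

**Step 5. Failure of synchronization.** Given a network, take an integer $v_0\ge A$. Then $F$ has the form (5) on $\Omega$, with $\varepsilon\le\bar\varepsilon(v_0)$.

Suppose that the graph is not UJSC, and apply Lemma 3. Set $s_i[l]=1$ exactly when $i\in B$ and $l\in\{l_1,l_2,\dots\}$. Use (13) first with $S=\mathcal V$ and $r=\operatorname{dist}(\tau,Z)$, and then with $S$ shielded, $\tau\in J_k$ and $r=k$. Since $\varepsilon_k\le\gamma^k$, this gives (9) with $C_1=2C_2$.

By Lemma 4, the solution of Step 2 stays in $\Omega$, so it gives a solution of (1). At every $l_k$, we have $|q_i-q_j|\ge\frac12$ for $i\in B$ and $j\notin B$. This proves (ii).

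For (iii), take any graph and let $s_1[l_*]=1$ be the only nonzero symbol. By (13), $\Delta_{\mathcal V}(\tau)\le C_2(\gamma^\tau+\gamma^{|\tau-l_*|})$. Equations (7) and (8) give

$$
|v_i-v_0|\le K\varepsilon\int_0^\infty\Delta_{\mathcal V}\,d\tau\le12KC_2\varepsilon\le\tfrac14 .
$$

All agents therefore stay in the fixed compact set $\Omega$, and $|q_1-q_2|\ge\frac12$ at the arbitrarily late time $l_*$. ∎

### 3.3 Proof of Theorem 4

**Part (i).** We first find distinct points $p_1,\dots,p_N$ with $\nabla\varphi(p_i)\ne0$ such that, for $\eta$ near $p_i$,

$$
\langle\nabla\varphi(\eta),p_i-p_j\rangle\le C\|\eta-p_i\|. \tag{14}
$$

If $\varphi$ is convex and $C^1$, it is constant on a segment, which cannot contain the origin. Choose the $p_i$ in its relative interior. For a small fixed $s>0$,

$$
s\langle\nabla\varphi(\eta),p_i-p_j\rangle\le\varphi(\eta+s(p_i-p_j))-\varphi(\eta).
$$

The right side is locally Lipschitz in $\eta$ and vanishes at $p_i$. This gives (14).

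If $\varphi$ is regular, there is a segment on which $\varphi$ attains its maximum at a relative interior point $p\ne0$. Its direction $z$ is orthogonal to $\nu=\nabla\varphi(p)\neq0$. Near $p$, the level set contains a $C^2$ curve $p+sz+y(s)\nu$ with $y(0)=y'(0)=0$ and $y\ge0$. We take it short enough that $\langle\nabla\varphi,\nu\rangle>0$ along it.

Either $y''>0$ somewhere, or $y\equiv0$. In both cases $y$ is convex on some interval. Choose distinct parameters $s_i$ in that interval, and let $p_i$ be the corresponding points. Then

$$
\langle\nabla\varphi(p_i),p_j-p_i\rangle=\langle\nabla\varphi(p_i),\nu\rangle\big[y(s_j)-y(s_i)-y'(s_i)(s_j-s_i)\big]\ge0 .
$$

Since $\nabla\varphi$ is locally Lipschitz, (14) follows.

Now take smooth bumps $\chi_i\ge0$ with $\chi_i(p_i)=1$ and small disjoint supports. On the support of $\chi_i$, require (14) and $\langle\nabla\varphi(\eta),\nabla\varphi(p_i)\rangle\ge\frac12\|\nabla\varphi(p_i)\|^2$. Set

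$$
f(t,\eta)=\sum_i\chi_i(\eta)\sum_ja_{ij}(t)\big(p_i-p_j-C'\|\eta-p_i\|\nabla\varphi(p_i)\big).
$$

For large $C'$, we have $\langle\nabla\varphi,f\rangle\le0$. The field is Lipschitz uniformly in $t$, and $x_i\equiv p_i$ solves (1).

**Part (ii).** Suppose first that $\varphi$ is not quasiconvex. Along some line, it has positive derivative at a point $p$ and negative derivative at a later point $q$. Moving $p$ slightly, we may assume that $\varphi(p)\ne\varphi(q)$.

Otherwise $\varphi$ is constant near a point $q$ with $\varphi(q)>0$. Apply the mean value theorem on the segment from $0$ to $q$, up to the first point where $\varphi$ equals $\varphi(q)$. This gives a point $p$ with $\varphi(p)<\varphi(q)$ and $\langle\nabla\varphi(p),q-p\rangle>0$.

In both cases, $\langle\nabla\varphi,p-q\rangle\le0$ near $p$ and $\langle\nabla\varphi,q-p\rangle\le0$ near $q$. With small bumps as above, $f=(\chi_p-\chi_q)(p-q)$ is admissible. The pair $(p,q)$ is an equilibrium of (1) with $\varphi(p)\ne\varphi(q)$. ∎

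### 3.4 Proof of Theorem 1

Sufficiency is Theorem 2(ii) under Assumption 1(b). Conversely, suppose that state synchronization holds for all admissible fields. Theorem 4(i) shows that $\varphi$ is strictly quasiconvex. Theorem 3(i) then shows that the graph is UJSC. ∎

## 4 Conclusions

For regular Lyapunov functions in dimension at least two, strict quasiconvexity and uniform joint strong connectivity together characterize state synchronization of all admissible dynamics. In dimension at least four, one autonomous conservative field already detects every failure of the connectivity condition.

In dimensions two and three, our counterexample is time-varying and depends on the graph. We do not know whether a single autonomous field suffices there. The proofs also use the full-state coupling in (1), and partial-state coupling remains to be studied.
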